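# Consistent recovery of a regular kernel from a single empirical distribution function of U-statistic structure

Claude

*Autonomous unpublished manuscript*

The empirical distribution function $H_n$ of U-statistic structure lists the values of a symmetric kernel of order $m\ge2$ on an i.i.d. sample, but not the $m$-tuples that produced them. We call a kernel regular if it satisfies a smoothness condition and an absolute continuity condition in the same dimension $d$. For such kernels we show that, almost surely, all but a vanishing fraction of the labelled array can be recovered from $H_n$ alone, up to a permutation of the sample. The kernel, the sample space, the dimension and the sampling law may all be unknown. The values are needed only to within $n^{-K}$, for a given $K>m$. Under absolutely continuous sampling, nonconstant real-analytic kernels on connected domains and distance functions of complete connected Riemannian manifolds are regular. Hence such a manifold, as a metric measure space, can be estimated consistently from one unlabelled list of interpoint distances. The proof rests on a rigidity theorem for matchings, in which neither the exponent $m$ nor the number $md+1$ of derivatives can be lowered.

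*AMS 2020 subject classifications.* Primary 60F15, 62G30; secondary 62G05, 60D05.

*Key words and phrases.* U-process, Glivenko–Cantelli theorem, interpoint distances, unlabelled reconstruction, metric measure space.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent with common law $\mu$ on a measurable space $Z$. Fix $m\ge2$ and a symmetric measurable kernel $h\colon Z^m\to\mathbb R$. With $[n]:=\{1,\dots,n\}$, put

$$E_n:=\{I\subset[n]:|I|=m\},\qquad N:=\binom nm,\qquad h_I:=h(\xi_i:i\in I),$$

$$H_n(t):=N^{-1}\sum_{I\in E_n}1(h_I\le t),\qquad \overline H(t):=\mathbb E H_n(t),\qquad U_n:=n^{1/2}(H_n-\overline H).$$

Serfling (1984) built generalized L-statistics on $H_n$. Weighted limit theorems are due to Silverman (1983), Helmers, Janssen and Serfling (1988) and Schneemeier (1993). Schneemeier took his weights from the variance structure of $U_n$, which for $m\ge2$ is not determined by $\overline H$. This raises the question of how much more of the kernel is contained in $H_n$.

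For $m=1$ the function $H_n$ is just the unordered sample of kernel values. For $m\ge2$ it is unchanged by all $N!$ rearrangements of the array $(h_I)$, whereas relabelling the sample accounts for only $n!$ of them. Quite different kernels can also share both $\overline H$ and the weak limit of $U_n$ (Example 2). Our main result, Theorem 4.1, shows that the labels can nevertheless be restored:

> There is an estimator $(\hat h_I)_{I\in E_n}$, depending only on $m$, $n$ and $H_n$, such that for every regular kernel, almost surely, $\hat h_I=h_{\sigma_n(I)}$ for all but $o(N)$ sets $I$, where $\sigma_n$ is a permutation of $[n]$.

Regularity is defined in Section 2. The theorem also allows for rounding, for $o(N)$ gross errors and for observing only a lower tail of $H_n$.

The closest earlier results concern a known algebraic kernel. Boutin and Kemper (2004) proved that a generic configuration of at least $d+2$ points in $\mathbb R^d$ is determined up to congruence by its exact unlabelled distances. Gortler, Theran and Thurston (2019) extended this to incomplete lists, and Duxbury et al. (2016) discuss algorithms. These arguments use the polynomial relations among Euclidean distances, which are not available when the kernel ranges over an infinite-dimensional class.

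For an unknown space, the reconstruction theorem of Gromov (1999) and Vershik (2004) starts from labelled distances. So does the manifold estimator of Fefferman, Ivanov, Lassas and Narayanan (2020). The mean $\overline H$ alone does not determine the space; see Mémoli and Needham (2022). A related question of Sós, about the laws of edge counts in graphs, is studied by Cooley, Kang and Pikhurko (2022). I know of no earlier result that recovers an unknown kernel from one realization of $H_n$.

Two borrowed ideas enter the proof. The first comes from unlabelled distance geometry: an overdetermined pattern is unlikely to occur by accident. The second is to count points near a smooth surface by replacing the surface locally with a polynomial one, as in Bombieri and Pila (1989) and, for independent random points, Arias-Castro et al. (2005).

Section 3 contains the rigidity theorem and Section 4 the results on recovery. The proofs are collected in Section 5.

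## 2. Basic definitions and examples of regular kernels

Let $\mathscr G(d,L)$ be the class of symmetric functions $g\colon(\mathbb R^d)^m\to\mathbb R$ whose partial derivatives of orders $0,\dots,md+1$ are continuous and bounded by $L$. For an integer $d\ge1$ consider two conditions.

**(A$_d$)** For $\mu^{d(m-1)}$-almost all $z=(z_1,\dots,z_d)\in(Z^{m-1})^d$, the vector $(h(\xi_1,z_l))_{l\le d}$ has a Lebesgue density on $\mathbb R^d$.

**(S$_d$)** For every $\eta>0$ there are $L<\infty$, $g\in\mathscr G(d,L)$ and a measurable $\varphi\colon Z\to[0,1]^d$ with
$$\mathbb P\big(h(\xi_1,\dots,\xi_m)\ne g(\varphi(\xi_1),\dots,\varphi(\xi_m))\big)\le\eta .$$

We call $h$ *regular of dimension $d$* (under $\mu$) if both hold. Informally, each observation enters smoothly through $d$ coordinates, and $d$ typical kernel values see all of them. Nothing is assumed about degeneracy in the sense of Hoeffding.

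**PROPOSITION 2.1.** *The kernel is regular in each of the following cases.*

(i) *$Z$ is a connected open subset of a Euclidean space, $\mu$ has a Lebesgue density, and $h$ is real-analytic and not constant.*

(ii) *$Z$ is a complete connected smooth Riemannian manifold of dimension $d\ge1$, $\mu$ has a density with respect to volume, $m=2$, and $h$ is the geodesic distance. Here $h$ is regular of dimension $d$.*

A *fit of dimension $d'$ and tolerance $\varepsilon$* consists of a function $g\in\mathscr G(d',\log n)$, points $y_1,\dots,y_n\in[0,1]^{d'}$, a set $A\subset E_n$ and an injection $\pi\colon A\to E_n$ such that
$$|g(y_I)-h_{\pi(I)}|\le\varepsilon\qquad\text{for all }I\in A .$$
Here $g(y_I):=g(y_i:i\in I)$. All four objects may depend on the sample.

We write $D:=\binom{n-1}{m-1}$, so that $nD=mN$. We shall often use the following inequality [McDiarmid (1989)], together with the Borel–Cantelli lemma.

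**(BD)** If $F$ is a function of $n$ independent variables, and altering one of them changes $F$ by at most $c$, then $\mathbb P(|F-\mathbb EF|\ge x)\le2\exp(-2x^2/(nc^2))$.

## 3. Rigidity of fits

For the two lemmas below, assume (A$_d$). Fix $1\le d'\le d$, an exponent $m<K<m+1/d$, an integer $r\ge1$ and a number $B\ge1$. Put
$$\varepsilon:=1/\lfloor n^K\rfloor,\quad \gamma:=K-m,\quad \kappa:=\lceil1+Kd/\gamma\rceil,\quad b:=m\kappa,\quad r_0:=b^2+bd .$$
Let $q:=2$ if $d'=d$ and $q:=1$ if $d'<d$.

Condition (A$_d$) implies (A$_1$). For $j\in\{1,d\}$ let $f_j(z,v)$ be a jointly measurable version of the density in (A$_j$). A *$j$-fan* $(u;e_1,\dots,e_j)$ consists of an index $u$ and sets $e_l\in E_n$ containing $u$ such that the $e_l\setminus\{u\}$ are disjoint. It is *tame* if
$$f_j\big((\xi_{e_l\setminus\{u\}})_{l\le j},(h_{e_l})_{l\le j}\big)\le B,$$
with the indices in each set taken in increasing order. Otherwise it is *wild*.

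A *row* is a family $(e_l)_{l\in\Lambda}$ in $E_n$ with $\Lambda\subset[r]$. We call it

- *clean* if any two of its members share at most one index, and all 1-fans and $d$-fans formed from its members are tame;
- *spread* if every set of at most $q-1$ indices is disjoint from at least $r_0$ of its members.

A *patch* is a union $T\subset\mathbb R^r$ of at most $\varepsilon^{-d'}$ closed axis-parallel cubes of side at most $10\varepsilon$. A row *lies on* $T$ if some $v\in T$ has $v_l=h_{e_l}$ for all $l\in\Lambda$.

**LEMMA 3.1.** *Let $\mathscr T_n$ be nonrandom families of at most $n^C$ patches. There is a constant $k_0$ such that almost surely, for all large $n$, no $T\in\mathscr T_n$ carries $k_0$ clean spread rows of which no two share a member.*

**LEMMA 3.2.** *There are $\beta<1$ and $C$ such that for large $n$ we can find a partition of $[0,1]^{d'}$ into at most $n^\beta$ cells and a nonrandom family $\mathscr T_n$ of at most $n^C$ patches, made of cubes of side $8\varepsilon$, with the following property. For every cell $Q$, every $g\in\mathscr G(d',\log n)$ and all $w_1,\dots,w_r\in(\mathbb R^{d'})^{m-1}$, some $T\in\mathscr T_n$ contains all vectors within supremum distance $\varepsilon$ of*
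$$\{(g(y,w_l))_{l\le r}:y\in Q\}.$$

These lemmas yield the central result of this section.

**THEOREM 3.3.** *Assume* (A$_d$) *and let $K>m$. Almost surely, for every $\delta>0$ and all large $n$, every fit of tolerance $n^{-K}$ has the following properties.*

(i) *If its dimension is $d$, then there is a map $\sigma\colon[n]\to[n]$ with $\pi(I)=\sigma(I)$ for all but $\delta N$ sets $I\in A$.*

(ii) *If its dimension is less than $d$, then $|A|\le\delta N$.*

SHORT OUTLINE OF THE PROOF. Fix $(m-1)$-sets $J_1,\dots,J_r$ and attach to each index $a$ the row $(\pi(J_l\cup\{a\}))_l$. Smoothness puts an unbounded number of these rows on one patch. By Lemma 3.1, most of them are not spread. In case (i) this means that nearly all members of the row contain one index, which becomes $\sigma(a)$.

Both thresholds in Theorem 3.3(i) are sharp.

**PROPOSITION 3.4.** *Let $\mu$ be uniform on $[0,1]^d$ and let $h\in\mathscr G(d,L)$. There are $c,C>0$ such that almost surely, for large $n$, there is an injection $\pi\colon A\to E_n$ with these properties:*

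(i) *for every $\sigma\colon[n]\to[n]$ we have $\pi(I)\ne\sigma(I)$ for at least $cN$ sets $I\in A$;*

(ii) *$|h_I-h_{\pi(I)}|\le Cn^{-m}$ on $A$;*

(iii) *$g(\xi_I)=h_{\pi(I)}$ on $A$ for a symmetric $g$ whose derivatives up to order $md$ are continuous and bounded by $C$.*

This applies to kernels satisfying (A$_d$), such as $\sum_{i<j}\langle x_i,x_j\rangle$ on the cube. So Theorem 3.3(i) is false with tolerance $Cn^{-m}$. It is also false, even with tolerance zero, if $md+1$ is replaced by $md$ in the definition of a fit.

## 4. Almost sure recovery of the kernel

Fix $K>m$ and a level $t\in(-\infty,\infty]$ such that
$$p(x):=\mu^{m-1}\{z:h(x,z)\le t\}>0\qquad\text{for }\mu\text{-almost all }x.\tag{1}$$
The choice $t=\infty$ is always allowed. Put $E_n^t:=\{I\in E_n:h_I\le t\}$.

Finite lists $(v_j)_{j\in F_n}$ of real numbers are called *records* if, after $o(N)$ elements are deleted from $F_n$ and from $E_n^t$, there is a bijection $\lambda$ between the remaining sets with $|v_j-h_{\lambda(j)}|\le n^{-K}$. The bijection is not observed, and the errors may depend on the sample. The jump points of $H_n$ in $(-\infty,t]$, counted with multiplicity, form records.

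The estimator is of minimum distance type. Let $M_n(d')$ be the largest size of a set $A\subset E_n$ for which there are $g\in\mathscr G(d',\log n)$, points $y_i\in[0,1]^{d'}$ and an injection $\tau\colon A\to F_n$ with
$$|g(y_I)-v_{\tau(I)}|<2n^{-K}\qquad\text{for all }I\in A.$$
Let $\hat d_n$ be the least $d'\le n$ with $M_n(d')\ge|F_n|/2$, or $1$ if there is none. Take the first maximizing pair $(A,\tau)$ for $\hat d_n$ in a fixed enumeration, and put
$$\hat h_I:=v_{\tau(I)}\quad(I\in A),\qquad \hat h_I:=t\quad(I\notin A),$$
with $0$ in place of $t$ if $t=\infty$. Each pair $(A,\tau)$ is feasible on an open set of lists, so the estimator is measurable.

**THEOREM 4.1.** *Let $h$ be regular of dimension $d$ and assume* (1). *Almost surely, for every sequence of records, $\hat d_n=d$ for large $n$, and there are permutations $\sigma_n$ of $[n]$ with*
$$\operatorname{card}\big\{I\in E_n:\ |\hat h_I-\min(h_{\sigma_n(I)},t)|>n^{-K}\big\}=o(N).$$
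*If $v_j=h_{\lambda(j)}$ wherever $\lambda$ is defined, then $n^{-K}$ may be replaced by $0$ in this display.*

For $k\ge m$ let $\mathscr L_k$ be the law of the labelled array $(\min(h_I,t))_{I\in E_k}$. Given the record, let $\hat{\mathscr L}_{n,k}$ be the law of $(\hat h_{\iota(I)})_{I\in E_k}$ for a uniformly random injection $\iota\colon[k]\to[n]$. We obtain a Glivenko–Cantelli theorem for the whole structure of the kernel.

**COROLLARY 4.2.**

(i) *Under the assumptions of Theorem 4.1, almost surely $\hat{\mathscr L}_{n,k}\to\mathscr L_k$ weakly for every $k$.*

(ii) *Consider two regular kernels of order $m$, possibly on different spaces. Either their labelled arrays have the same law for every $n$, or the total variation distance between the laws of their functions $H_n$ tends to $1$.*

**COROLLARY 4.3.** *Let $m=2$, $K>2$ and $0<t\le\infty$. There is a rule that turns a record into a metric on $[n]$ and has the following property. In the situation of Proposition 2.1*(ii), *the resulting space with its uniform measure converges almost surely to $(Z,\min(h,t),\mu)$ in the Gromov–Prohorov metric.*

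If $\mu$ has full support, this limit determines the manifold for every $t>0$, since $h$ is the length metric of $\min(h,t)$.

The estimator above requires an exhaustive search. For a fixed accuracy and a known dimension the search can be avoided.

**THEOREM 4.4.** *Given $m$, $d$, $K>m$ and $\delta>0$, there is a randomized polynomial time algorithm with the following property. Let $h$ be regular of dimension $d$, and let the input be the sorted list of all $h_I$, rounded to within $n^{-K}$. With probability tending to $1$, the output $(\tilde h_I)$ satisfies $|\tilde h_I-h_{\sigma(I)}|\le n^{-K}$ for some permutation $\sigma$ and all but $\delta N$ sets $I$.*

**REMARK 4.5.**

1. Proposition 3.4 concerns the matching, not the estimation of $\mathscr L_k$. For estimation, $K>m$ suffices and $K<m/2$ does not (Example 2). The range in between remains open, and so does the least smoothness needed.
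2. No rate of convergence is claimed. The degree of the polynomial in Theorem 4.4 is large and depends on $\delta$.

**EXAMPLE 1.** Smoothness and the absence of ties do not suffice: the dimensions in (A$_d$) and (S$_d$) cannot be allowed to differ. The obstruction is the broken sample problem [see Bai and Hsing (2005)].

Let $m=2$ and $x=(c,u_1,u_2)\in\{1,2\}\times[-1,1]^2$, and put
$$h(x,x'):=u_{c'}+u'_c+5(c+c').$$
For $0\le\theta<1$ let $c$ be uniform and independent of $(u_1,u_2)$, which has density $(1+\theta\operatorname{sgn}(u_1u_2))/4$. Then (A$_1$) and (S$_2$) hold.

The function $H_n$ depends only on the unordered sets of $u_1$-values and of $u_2$-values in each class $c$. Take a class with $k$ members, and let $a,a'$ be the sign vectors of its two sets. The likelihood ratio of these sets for $\theta$ against $0$ is
$$\frac1{k!}\sum_{\sigma}\prod_{i\le k}(1+\theta a_ia'_{\sigma(i)})=\sum_{j=0}^k\theta^j\binom kj^{-1}s_j(a)s_j(a'),$$
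where $s_j$ is the $j$th elementary symmetric polynomial. Under $\theta=0$ its second moment is $\sum_{j\le k}\theta^{2j}\le(1-\theta^2)^{-1}$. Hence no test based on $H_n$ separates $\theta$ from $0$ consistently. The labelled laws differ, however, because
$$\mathbb E\big[(h_{12}-10)(h_{13}-15)\,1(h_{12}\le12,\ h_{13}\ge13)\big]=\theta/32 .$$

**EXAMPLE 2.** Let $\mu$ be uniform on $[0,1]$, let $h$ be the fractional part of $x_1+\dots+x_m$, and let $h':=2\min(h,1-h)$. Both kernels are regular of dimension $1$. Their labelled laws differ: with $R:=\{5,\dots,m+2\}$, the relation
$$h_{\{1,2\}\cup R}+h_{\{3,4\}\cup R}\equiv h_{\{1,3\}\cup R}+h_{\{2,4\}\cup R}\pmod 1$$
holds almost surely for $h$ but not for $h'$.

For either kernel the $N$ values are uniform and pairwise independent. So the largest increment of $H_n-\overline H$ over the dyadic intervals of one level has expected modulus at most $N^{-1/2}$. Summing over levels gives $\mathbb E\sup|H_n-\overline H|=O(N^{-1/2}\log N)$.

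Both processes $U_n$ therefore tend to zero, although by Corollary 4.2(ii) their laws are asymptotically singular. Moreover, if $K<m/2$, then with probability tending to $1$ the sorted values lie within $n^{-K}$ of the fixed list $(j/N)_{j\le N}$. With errors of that size, no estimator is consistent for both kernels.

## 5. Proofs

PROOF OF PROPOSITION 2.1. We use two observations. First, suppose that $(\varphi(\xi_1),\dots,\varphi(\xi_m))$ lies almost surely in an open set $O$, and that $h(\xi_1,\dots,\xi_m)$ is almost surely a smooth function $g_0$ on $O$ of this vector. Then (S$_d$) holds: multiply $g_0$ by a smooth cutoff equal to $1$ on a compact subset of $O$ of probability at least $1-\eta/m!$, and symmetrize.

Second, the preimage of a null set under a submersion is null. So (A$_d$) holds if $\mu$ is absolutely continuous and, for almost all $(x,z)$, the map $x\mapsto(h(x,z_l))_{l\le d}$ is a smooth submersion near $x$.

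(i) Let $d$ be the largest number for which the gradients $\nabla_xh(x,z_l)$, $l\le d$, are linearly independent for some $(x,z)$. Then $d\ge1$. Their Gram determinant is a nonzero analytic function on a connected set, so it is nonzero almost everywhere. This gives (A$_d$).

Fix $z$ such that the determinant is nonzero for almost all $x$. Near each such $x$, the map $u=(h(\cdot,z_l))_{l\le d}$ extends to a coordinate system $(u,w)$ ranging over a box. By the maximality of $d$, every section $h(\cdot,z')$ has zero derivative in $w$. By symmetry, $h$ is a smooth function of the $u$-coordinates on any product of $m$ such charts.

Cover almost all of $Z$ by countably many charts. Rescale their $u$-ranges to disjoint open subsets of $[0,1]^d$, and let $\varphi(x)$ be the $u$-coordinate in the first chart containing $x$. The first observation gives (S$_d$).

(ii) The pairs $(x,x')$ with $x'\ne x$ and $x'$ outside the cut locus of $x$ form an open set of full measure on which $h$ is smooth. A countable atlas gives (S$_d$) as in (i). On this set $\nabla_xh(x,x')=-v/|v|$, where $v=\exp_x^{-1}x'$. For fixed $x$ and $x'$ with law $\mu$, the vector $v$ has a density on the tangent space. Hence $d$ independent copies are almost surely linearly independent, and (A$_d$) follows. □

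PROOF OF LEMMA 3.1. *Part 1: extracting a chain.* For $R\subset[n]$, a *step from $R$* is a row of one of the following two types.

- Type I has $\kappa$ members $e^1,\dots,e^\kappa$, with marked indices $u_j\in e^j\setminus(R\cup e^1\cup\dots\cup e^{j-1})$. We regard each $(u_j;e^j)$ as a 1-fan.
- Type II consists of $q$ $d$-fans with distinct centres outside $R$ and all other indices in $R$.

A step involves at most $b$ indices outside $R$. It *succeeds for $T$* if its fans are tame and it lies on $T$.

We claim that a clean spread row with no member contained in $R$ includes a step from $R$. Let $U$ be the set of indices outside $R$ that occur in the row. If $|U|\ge b$, a step of type I can be chosen greedily, because fewer than $\kappa$ members cannot cover $U$.

Now let $|U|<b$. Call $u\in U$ *popular* if at least $d$ members meet $U$ exactly in $\{u\}$. Since the row is clean, at most $\binom b2$ members meet $U$ in two or more indices. So at most $\binom b2+b(d-1)<r_0$ members contain no popular index. As the row is spread, there are at least $q$ popular indices. Choose $q$ of them, with $d$ such members for each. By cleanness these members form $d$-fans, and we have a step of type II. This proves the claim.

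Choose $k$ with $k\gamma\ge C+2$, and put $k_0:=(kb)^m+1$. A *chain* is a sequence of $k$ steps, the $j$th being a step from the set $R_{j-1}$ of indices used in the earlier ones ($R_0=\varnothing$).

Suppose that $T$ carries $k_0$ rows as in the lemma. A set of at most $kb$ indices contains at most $(kb)^m$ elements of $E_n$. The rows share no members, so one of them has no member inside that set. Applying the claim $k$ times gives a chain all of whose steps succeed for $T$.

*Part 2: counting chains.* Constants may now depend on everything except $n$, $T$ and $R$. The projection of $T$ on any $j$ coordinates has Lebesgue measure $O(\varepsilon^{j-d'})$. Fix $R$ with $|R|\le kb$, and condition on $\xi_R:=(\xi_i)_{i\in R}$.

There are $O(n^{m\kappa})$ steps of type I from $R$. For such a step, condition further on the variables with indices in $(e^1\cup\dots\cup e^j)\setminus\{u_j\}$. This fixes the values and the tameness of the first $j-1$ fans, and $h_{e^j}$ has conditional density $f_1(\xi_{e^j\setminus\{u_j\}},\cdot)$. Integrate successively for $j=\kappa,\dots,1$. We find that the law of $(h_{e^j})_{j\le\kappa}$ given $\xi_R$, restricted to the event that all the fans are tame, has density at most $B^\kappa$. Thus the step succeeds with conditional probability $O(\varepsilon^{\kappa-d'})$.

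There are $O(n^q)$ steps of type II from $R$. Given $\xi_R$, the $q$ fans of such a step are independent. On the event of tameness their values have joint density at most $B^q$. The step therefore succeeds with conditional probability $O(\varepsilon^{qd-d'})=O(\varepsilon)$.

The conditional expected number of successful steps from $R$ is thus
$$O(n^{m\kappa}\varepsilon^{\kappa-d})+O(n^2\varepsilon)=O(n^{Kd-\gamma\kappa})+O(n^{2-K})=O(n^{-\gamma}).$$
Success of the first $j-1$ steps of a chain depends only on $\xi_{R_{j-1}}$. So the expected number of successful chains, summed over $T\in\mathscr T_n$, is $O(n^{C-k\gamma})=O(n^{-2})$. The Borel–Cantelli lemma completes the proof. □

PROOF OF LEMMA 3.2. Let $s:=md'+1$. Since $K<m+1/d'$, we can choose $\alpha$ with $K/s<\alpha<1/d'$. Cut $[0,1]^{d'}$ into congruent cubical cells of side $1/\lceil n^\alpha\rceil$. Any $\beta\in(\alpha d',1)$ then bounds their number as required.

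On a cell with centre $c$, replace $y\mapsto(g(y,w_l))_l$ by its Taylor polynomial of degree $s-1$ in $y-c$. The error is $O(n^{-\alpha s}\log n)$, which is at most $\varepsilon$ for large $n$. Round the coefficients toward zero to multiples of a small constant times $\varepsilon$, at a further cost of at most $\varepsilon$. The coefficients are bounded by $\log n$ and their number is fixed. So at most $n^C$ polynomial maps $P$ arise.

Each $P$ has Lipschitz constant $O(\log n)$ on the centred cell. Its image therefore lies within $\varepsilon$ of its values on a grid of
$$O\big((1+\varepsilon^{-1}n^{-\alpha}\log n)^{d'}\big)$$
points, and this number is at most $\varepsilon^{-d'}$ for large $n$. The cubes of side $8\varepsilon$ centred at these values form the required patch. □

PROOF OF THEOREM 3.3. Lowering $K$ enlarges the set of fits, so we may assume $K<m+1/d$. It suffices to treat one $d'\le d$ and one $\delta\in(0,1)$, and to prove the assertions with a fixed multiple of $\delta$.

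Let $\theta(B)$ be the larger of the probabilities that a given 1-fan and a given $d$-fan are wild. Then $\theta(B)\to0$ as $B\to\infty$. There are at most $nD^j$ $j$-fans, and each index occurs in $O(D^j)$ of them. By (BD), almost surely,
$$\operatorname{card}\{\text{wild }j\text{-fans}\}\le(\theta(B)+o(1))\,nD^j,\qquad j\in\{1,d\}.\tag{2}$$

Choose first $r$ and then $B$ so that
$$(1+mr)\,\mathbb P\big(\mathrm{Bin}(r-1,\delta/2)<r_0\big)\le\tfrac14,\qquad 2mr^d\theta(B)<\delta/8.\tag{3}$$
Take $\mathscr T_n$ from Lemma 3.2. Fix a sample sequence for which (2) and the conclusion of Lemma 3.1 hold. All estimates below are uniform over fits of dimension $d'$.

*Part 1.* For $a\in[n]$ let $S_a:=\{\pi(I):a\in I\in A\}$. Then $|S_a|\le D$, and each element of $E_n$ belongs to at most $m$ of the $S_a$. Call $a$ *bad* if every set of at most $q-1$ indices is disjoint from at least $\delta D$ members of $S_a$. We show:
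$$\text{for large }n\text{, at most }\delta n\text{ indices are bad.}\tag{4}$$

Draw $J_1,\dots,J_r$ independently and uniformly from the $(m-1)$-subsets of $[n]$. The row of $a$ consists of the sets $e_{a,l}:=\pi(J_l\cup\{a\})$ for those $l$ with $J_l\cup\{a\}\in A$. For fixed $a$ the positions $l$ are independent. Each position takes any given value in $S_a$ with probability $\binom n{m-1}^{-1}$, which lies in $[1/(2D),1/D]$ when $n\ge2m$. We need three estimates.

(a) The row of a bad index is spread with probability at least $3/4$. Indeed, a row that is not spread either has fewer than $r_0$ members, or $q=2$ and some index of some $e_{a,l}$ is avoided by fewer than $r_0$ members. In the second case, given $e_{a,l}$, each other position supplies a member avoiding that index with probability at least $\delta/2$. A union bound and (3) give the estimate.

(b) An element of $E_n$ shares two or more indices with only $O(n^{m-2})$ elements. So two members of a given row do so with probability $O(1/n)$.

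(c) A given wild $j$-fan can appear in the rows of at most $m$ indices, and in each with probability at most $(r/D)^j$. By (2) and (3), the expected number of rows containing a wild fan is at most $\delta n/8$ for large $n$.

Suppose that more than $\delta n$ indices are bad. By (a)–(c), for some choice of the $J_l$, at least $\delta n/2$ indices $a\notin\bigcup_lJ_l$ have clean spread rows. For such indices, $J_l\cup\{a\}=J_{l'}\cup\{a'\}$ forces $a=a'$. Since $\pi$ is injective, no two of these rows share a member.

For at least $\delta n^{1-\beta}/2$ of these indices the points $y_a$ lie in one cell. By Lemma 3.2 with $w_l=(y_i)_{i\in J_l}$, their rows all lie on one patch of $\mathscr T_n$. For large $n$ this contradicts Lemma 3.1, and (4) follows.

*Part 2.* Let $d'<d$. An index that is not bad has $|S_a|<\delta D$. By (4), $m|A|=\sum_a|S_a|\le2\delta nD$, that is, $|A|\le2\delta N$. This is (ii).

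Let $d'=d$. If $a$ is not bad, choose an index $\sigma(a)$ that is avoided by fewer than $\delta D$ members of $S_a$. Define $\sigma$ arbitrarily on the bad indices. By (4), there are at most $2\delta nD=2m\delta N$ pairs $(a,I)$ with $a\in I\in A$ and $\sigma(a)\notin\pi(I)$. Every $I\in A$ that occurs in no such pair satisfies $\sigma(I)\subset\pi(I)$. Equality holds unless two elements of $I$ have the same image $u$.

It remains to count these last sets. Those with $|\sigma^{-1}(u)|\le n^{1/2}$ number at most $n^{3/2}n^{m-2}$. For the others, $\pi(I)$ contains one of at most $n^{1/2}$ indices $u$, so they number at most $n^{1/2}D$. Both bounds are $o(N)$, which proves (i). □

PROOF OF PROPOSITION 3.4. Cut the cube into $\ell^d$ congruent cells, where $\ell:=\lceil n^{1/d}\rceil$, and keep those whose position in every direction is odd. Each cell is occupied with probability bounded away from $0$. By (BD), almost surely at least $c_1n$ of the kept cells are occupied for large $n$. Taking one point from each gives $V\subset[n]$ with $|V|\ge c_1n$ and $\|\xi_i-\xi_j\|_\infty\ge1/\ell$ for distinct $i,j\in V$.

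Sort the $m$-subsets of $V$ by their values $h_I$ and group them in consecutive pairs. The gaps within pairs sum to at most $2L$. So there are $P\ge c_2n^m$ pairs with gap at most $Cn^{-m}$. Let $A$ be their union, and let $\pi$ interchange or fix each pair independently with probability $1/2$. Then (ii) holds.

A given $\sigma$ agrees with $\pi$ on both members of a pair with probability at most $1/2$. By (BD), it does so on more than $3P/4$ pairs with probability at most $2e^{-P/8}$. Since $2n^ne^{-P/8}<1$ for large $n$, some $\pi$ satisfies (i).

Let $\psi$ be smooth, with $\psi(0)=1$ and support in $(-1/2,1/2)^d$. Put
$$g(y_1,\dots,y_m):=h(y_1,\dots,y_m)+\sum_{I\in A}(h_{\pi(I)}-h_I)\sum_{(i_1,\dots,i_m)}\ \prod_{j\le m}\psi\big(\ell(y_j-\xi_{i_j})\big),$$
where the inner sum runs over the orderings of $I$. The products have disjoint supports. Hence $g(\xi_I)=h_{\pi(I)}$ on $A$, and the derivatives of $g$ up to order $md$ are bounded by $L+O(n^{-m}\ell^{md})=O(1)$. □

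PROOF OF THEOREM 4.1. By (BD), almost surely $|E_n^t|/N\to\mathbb Ep(\xi_1)>0$. Also $|F_n|=|E_n^t|+o(N)$.

Take $g$ and $\varphi$ from (S$_d$), and put $y_i:=\varphi(\xi_i)$. For large $n$ we have $g\in\mathscr G(d,\log n)$. By (BD), $g(y_I)=h_I$ for all but $(\eta+o(1))N$ sets $I$. Using $\tau=\lambda^{-1}$ and letting $\eta\downarrow0$ along a sequence, we obtain
$$M_n(d)=|F_n|-o(N).\tag{5}$$

Conversely, let $(A,\tau)$ be feasible for $M_n(d')$. After $o(N)$ sets are deleted from $A$, the map $\pi:=\lambda\circ\tau$ defines a fit of tolerance $3n^{-K}$. Theorem 3.3 applies with any exponent in $(m,K)$. It gives $M_n(d')=o(N)$ for $d'<d$, so $\hat d_n=d$ eventually.

Now consider the maximizing pair for $d$. By Theorem 3.3(i) there are a map $\sigma$ and a set $A'\subset A$ with $|A\setminus A'|=o(N)$ and $\lambda(\tau(I))=\sigma(I)$ on $A'$. By (5), the sets $\sigma(I)$ with $I\in A'$ exhaust $E_n^t$ up to $o(N)$ elements.

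We check that $\sigma$ is nearly bijective. Let $V:=[n]\setminus\sigma([n])$, and let $\deg(i)$ be the number of sets in $E_n^t$ that contain $i$. Then $\sum_{i\in V}\deg(i)=o(N)$. Applying (BD) conditionally on $\xi_i$ gives $\max_i|\deg(i)/D-p(\xi_i)|\to0$ almost surely. Hence $\sum_{i\in V}p(\xi_i)=o(n)$, and for each $\theta>0$
$$|V|\le\operatorname{card}\{i\le n:p(\xi_i)<\theta\}+o(n).$$
By (1) and the strong law of large numbers, $|V|=o(n)$.

So $\sigma$ agrees with a permutation $\sigma_n$ outside $o(n)$ indices. After deleting another $o(N)$ sets from $A'$, we have $\lambda(\tau(I))=\sigma_n(I)$ on $A'$. This gives both assertions for $I\in A'$.

Finally, $\sigma_n$ acts bijectively on $E_n$. Therefore all but $o(N)$ of the sets $I\notin A$ have $\sigma_n(I)\notin E_n^t$. For these, $t<\infty$ and $\hat h_I=t=\min(h_{\sigma_n(I)},t)$. □

PROOF OF COROLLARY 4.2. (i) Each $\iota(I)$ is uniform on $E_n$. By Theorem 4.1, with conditional probability tending to $1$, the array $(\hat h_{\iota(I)})_{I\in E_k}$ is within $n^{-K}$ of the true truncated array along the uniform injection $\sigma_n\circ\iota$. The conditional law of the latter tends to $\mathscr L_k$ almost surely. This follows from (BD), applied to a countable convergence-determining class of bounded test functions.

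(ii) Take $t=\infty$ and exact records. The estimator is the same function of $H_n$ for both kernels. If the two laws $\mathscr L_k$ differ for some $k$, then (i) yields a test whose two error probabilities tend to $0$. □

PROOF OF COROLLARY 4.3. Condition (1) holds on the support of $\mu$. Enumerate the rational-valued metrics $\rho$ on $[n]$. Take the first one for which $N^{-1}\sum_I\min(1,|\rho_I-\hat h_I|)$ is within $1/n$ of its infimum.

The true truncated distances form a metric, and rational metrics are dense. So by Theorem 4.1 the infimum tends to $0$. The conclusion of Corollary 4.2(i) therefore also holds for $\rho$. For complete separable metric measure spaces, weak convergence of all distance matrix laws is equivalent to Gromov–Prohorov convergence [Greven, Pfaffelhuber and Winter (2009)]. □

PROOF OF THEOREM 4.4. For the analysis we index the input values as $v_e$, $e\in E_n$. The algorithm does not use the set structure of these labels. We use Section 3 with $d'=d$ and a rational exponent in $(m,\min(K,m+1/d))$. Let $\eta>0$ be a small rational number and $r:=\lceil4r_0/\eta\rceil$. The construction of $\mathscr T_n$ in Lemma 3.2 takes polynomial time.

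*Part 1: a linear program.* Consider the pairs $(T,(e_l)_{l\le r})$ with $T\in\mathscr T_n$ and $(v_{e_l})_l\in T$. We seek a probability distribution on these pairs such that

- (a) given $T$, each $e$ is a member of the row with probability at most $1/\lceil\log n\rceil$;
- (b) any $j\ge2$ positions take prescribed values with probability at most $(1+\eta)/(nD^j)$, and any one position does so with probability at most $(1+\eta)/N$.

These are polynomially many linear inequalities in polynomially many variables.

Almost surely they are feasible for large $n$. To see this, take $g$ and $y_i=\varphi(\xi_i)$ from (S$_d$), with a sufficiently small error probability. Draw $a,J_1,\dots,J_r$ independently and uniformly. Call $a$ *usable* if $\{a\},J_1,\dots,J_r$ are disjoint and $g(y_I)=h_I$ for all $I=J_l\cup\{a\}$.

Condition on the event that $a$ is usable and that the cell of $y_a$ contains the points of at least $\lceil\log n\rceil$ usable indices. Since there are at most $n^\beta$ cells, this event has probability at least $1/(1+\eta)$. Take the row $(J_l\cup\{a\})_l$, together with the patch that Lemma 3.2 assigns to the cell and the $J_l$.

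Given the cell and the $J_l$, the possible rows are equally likely and share no members. This gives (a). Two or more members determine $a$ and the corresponding $J_l$, while one member leaves $m$ possibilities. This gives (b).

*Part 2: finding the intersecting pairs.* Take any solution. By (b), two members of the row share two or more indices with probability $O(1/n)$. By (b) and (2), the row contains a wild fan with probability at most $4mr^d(\theta(B)+o(1))$. Choose $B$ so that $4mr^d\theta(B)\le\eta/4$.

Apply Lemma 3.1 to the patches enlarged by $\varepsilon$, and take a maximal family of clean spread rows without common members on each enlarged patch. Then all clean spread rows paired with $T$ have a member in one set of at most $rk_0$ elements. By (a), such rows have probability $o(1)$. So with probability at least $1-\eta/2$ the row is clean, and more than $r-r_0$ of its members share an index.

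Let $\nu$ be the law of the members at two distinct random positions. Let $G$ be the set of ordered pairs in $E_n$ with exactly one common index. We have
$$\nu(G)\ge1-\eta,\qquad \max\nu\le\frac{1+\eta}{nD^2},\qquad (1-o(1))\,nD^2\le|G|\le nD^2 .$$
Hence the computable set $\hat G:=\{\nu\ge1/(2nD^2)\}$ satisfies $|\hat G\setminus G|\le2\eta nD^2$ and $|G\setminus\hat G|\le4\eta nD^2$.

*Part 3: finding the labels.* From here on, implied constants depend only on $m$. Write $G(e)$ and $\hat G(e)$ for the sets of neighbours of $e$. Call $\{e:u\in e\}$ the *star* of $u$.

All but $O(\eta^{1/2})N$ elements $e$ satisfy $|\hat G(e)\triangle G(e)|\le\eta^{1/2}D$. If $e\cap e'=\{u\}$, then $G(e)\cap G(e')$ differs from the star of $u$ in $o(D)$ elements. So for a uniform pair $(e,e')\in\hat G$, except with probability $O(\eta^{1/2})$, the set $\hat G(e)\cap\hat G(e')$ differs from the star of a uniform index in at most $3\eta^{1/2}D$ elements.

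Draw $\lceil\eta^{-1/4}n\rceil$ such sets independently. With probability tending to $1$, only $O(\eta^{1/4})n$ draws fail, and the others approximate all but $O(\eta^{1/4})n$ stars.

Go through the draws in order. Keep a set if it has at most $2D$ elements and shares fewer than $D/2$ with each set already kept. For small $\eta$, two approximations exclude each other exactly when they approximate the same star. A kept failed draw excludes approximations of at most $8m$ stars, since it must contain $D/4$ elements of each.

Retain the first $n$ kept sets, adding empty sets if necessary, and number them. All but $O(\eta^{1/4})n$ of them approximate distinct stars. Hence all but $O(\eta^{1/4})N$ elements $e$ lie in the approximations of their own $m$ stars and in no other retained set.

Let $\tilde h_I$ be the value of an element that lies in exactly the sets numbered by $I$, or $0$ if there is none. Up to a permutation of $[n]$, this is correct for all but $O(\eta^{1/4})N$ sets $I$. Take $\eta$ small enough in terms of $m$ and $\delta$. □
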